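# Weighted Spectral Filters on Spheres: Sharp $L^p$ and Uniform Estimates for Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted spectral filters stabilize kernel interpolation of noisy data on the sphere $\mathbb S^d$. Their known error estimates are in Hilbert norms, and passing from these to the uniform norm loses a power of the sample size. We prove estimates from $L^p$ smoothness to $L^q$ Sobolev error for all $1\le p\le q\le\infty$, with no condition on the mesh ratio. For $p=2$, every kernel with a Sobolev native space and every filter is allowed. For $p\ne2$, the kernel coefficients must vary smoothly and the filter must have more than $d|1/p-1/2|$ derivatives. We show that the first condition cannot be omitted and that the number of derivatives cannot be lowered. On quasi-uniform sets we obtain matching lower bounds and minimax rates, including the exact logarithm in the uniform norm. In particular, Landweber iteration is minimax optimal in the uniform norm on Hölder classes, while spectral cut-off can be polynomially suboptimal when $d\ge2$.

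**Keywords.** Spectral filter, kernel interpolation, uniform approximation, minimax rate, sphere

**MSC codes.** 41A25, 41A35, 62G08, 65D12

## 1. Introduction

Fields such as geomagnetic intensity and wind speed are recorded at scattered sites on a sphere, and the records contain noise. Kernel interpolation (KI) is accurate for exact values, but it reproduces the noise along with the signal. Liu, Wang, Wang and Lin [13] stabilized KI by weighting the kernel matrix with a positive quadrature rule and filtering its small eigenvalues. Their weighted spectral filter (WSF) method includes Tikhonov regularization, Landweber iteration and spectral cut-off. Their main theorem bounds its error in Hilbert Sobolev norms.

A reconstructed map is read point by point, so its uniform error also matters. In [13] that error is estimated by Sobolev embedding. For the parameters used there, a target in $H^4(\mathbb S^2)$ and $|D|$ samples, this gives the rate $|D|^{-3/10+\epsilon}$. We show that the same estimators attain $(\log|D|/|D|)^{3/8}$, and that no estimator does better.

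There are three difficulties in leaving the Hilbert setting. First, the spectral theorem does not control a function of the kernel matrix in $L^p$. Second, the nodes may be arbitrarily close and the weights arbitrarily small, which rules out arguments based on a stable local basis. Third, smoothness is measured by the integral operator, whereas the filter acts on its discretization.

Our approach splits the kernel into a polynomial part, which the quadrature rule diagonalizes exactly, and a small localized remainder. This gives decay estimates for the resolvent of the weighted kernel matrix, and from them $L^p$ bounds for filters. We then compare the two operators one dyadic spectral band at a time. The contributions are as follows.

- **Error estimates.** Theorem 3.1 extends the main theorem of [13] from $p=q=2$ to all $1\le p\le q\le\infty$. Already for $p=q=2$, it removes the mesh ratio from the restriction on the filter parameter, allows norms stronger than the native norm, and finds the correct discretization term.
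- **Sharpness.** Theorem 3.2 shows that each term of the estimate is attained, and Corollary 3.3 gives minimax rates. Theorem 3.4 shows that $d|1/p-1/2|$ is the critical smoothness of the filter.
- **Choice of filter.** Landweber iteration and spectral cut-off both have infinite qualification and have the same Hilbert rates. Corollary 3.5 separates them in the uniform norm.

Section 2 describes WSF and the smoothness conditions. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs.

## 2. Weighted Spectral Filters for Kernel Interpolation

Let $\Lambda=\{x_i\}_{i=1}^{|D|}\subset\mathbb S^d$ consist of distinct points, and let $D=\{(x_i,y_i)\}$ with
$$y_i=f^*(x_i)+\varepsilon_i .$$
The $\varepsilon_i$ are independent and satisfy $\mathbb E e^{u\varepsilon_i}\le e^{M^2u^2/2}$ for all real $u$. This covers centered noise bounded by $M$, as well as $\mathcal N(0,M^2)$ noise.

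Constants implied by $\lesssim$ and $\sim$ may depend on $d$, the kernel, the exponents and the constants of the filter. They do not depend on the nodes, the weights, the quadrature degree, $\lambda$, $M$, $f^*$ or the confidence level. When $\Lambda$ is assumed quasi-uniform, they may also depend on the bound for its mesh ratio.

### 2.1. Kernels and smoothness on the sphere

Let $\omega$ be the normalized surface measure, $\|\cdot\|_p$ the norm of $L^p(\omega)$, and $\theta(x,z)$ the geodesic distance. Write $\Pi_n$ for the spherical polynomials of degree at most $n$. Write $\mathbb H_k$ for the spherical harmonics of degree $k$, and $Z_k(x\cdot z)$ for the reproducing kernel of $\mathbb H_k$. Throughout,
$$\phi=\sum_{k\ge0}\hat\phi_kZ_k,\qquad \hat\phi_k\sim(1+k)^{-2\gamma},\qquad 2\gamma>d,\qquad \phi(1)=1. \tag{2.1}$$
The last condition is a normalization. Put $\phi_z(x)=\phi(x\cdot z)$. The integral operator $L$ with kernel $\phi$ multiplies $\mathbb H_k$ by $\hat\phi_k$. For $\alpha\ge0$ define
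$$\|f\|_{\alpha,p}=\|L^{-\alpha/2}f\|_p .$$
Then $\|\cdot\|_{1,2}$ is the native norm, and $\|\cdot\|_{\alpha,2}$, $\|\cdot\|_{\beta,2}$ are the norms $\|\cdot\|_\varphi$, $\|\cdot\|_\psi$ of [13].

Fix a smooth nonincreasing $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\eta_0=\eta$ and $\eta_j(u)=\eta(2^{-j}u)-\eta(2^{1-j}u)$ for $j\ge1$. Let $\Delta_j$ multiply $\mathbb H_k$ by $\eta_j(k)$, and let $V_j=\Delta_0+\dots+\Delta_j$. The quantity
$$|f|_{\alpha,p}=\sup_{j\ge0}2^{j\alpha\gamma}\|\Delta_jf\|_p$$
is the norm of the Besov space $B^{\alpha\gamma}_{p,\infty}$. For $p=\infty$ this is the Hölder–Zygmund space of order $\alpha\gamma$.

**Definition 2.1.** The kernel $\phi$ is *regular* if $\hat\phi_k=\hat\phi(k)$ for a smooth function on $[0,\infty)$ such that $\hat\phi(u)\sim(1+u)^{-2\gamma}$ and $|\hat\phi^{(m)}(u)|\le C_m(1+u)^{-2\gamma-m}$ for all $m$.

Examples are $\hat\phi_k=c(1+k)^{-2\gamma}$ and the Whittle–Matérn kernels $\hat\phi_k=c(1+k(k+d-1))^{-\gamma}$, for any real $\gamma>d/2$.

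### 2.2. Weighted spectral filters and their smoothness

Let $w_i>0$ be the weights of a quadrature rule of degree $s$, so that
$$\sum_iw_iP(x_i)=\int P\,d\omega\qquad(P\in\Pi_s).$$
Such rules exist with $s\sim h_\Lambda^{-1}$ when the mesh norm $h_\Lambda$ is small [13, 15]. Put $W=\operatorname{diag}(w_i)$ and $\Psi=W^{1/2}(\phi(x_i\cdot x_j))_{i,j}W^{1/2}$. Since $\Psi$ is positive definite with trace one, its spectrum lies in $(0,1]$. The WSF estimator is
$$f_{D,\lambda}=\sum_ia_i\phi_{x_i},\qquad (a_i)=W^{1/2}g_\lambda(\Psi)W^{1/2}(y_i).$$
We write $f^\diamond_{D,\lambda}$ for the same estimator computed from the exact values $f^*(x_i)$.

**Definition 2.2.** Let $g_\lambda:[0,\infty)\to\mathbb R$ and $r_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$. We call $g_\lambda$ a *filter with qualification* $\nu\in(0,\infty)$ if, for a constant $b$ independent of $\lambda$,
$$|g_\lambda(\sigma)|\le\frac b{\sigma+\lambda},\qquad |r_\lambda(\sigma)|\le b\Big(\frac\lambda{\sigma+\lambda}\Big)^\nu .$$
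For $a>0$, the filter is *$a$-smooth* if in addition
$$\|\lambda g_\lambda(\lambda\,\cdot)\|_{C^{a+1}[0,2]}\le b,\qquad \|r_\lambda(\sigma\,\cdot)\|_{C^a[1/2,2]}\le b(\lambda/\sigma)^\nu\quad(\sigma\ge\lambda).$$
Infinite qualification means that the conditions hold for every $\nu$, with $b$ depending on $\nu$.

The first pair of conditions is that of [13] up to constants. Values outside the spectrum of $\Psi$ may be chosen freely. The standard examples behave as follows.

- **Tikhonov regularization.** The filter $g_\lambda(\sigma)=(\sigma+\lambda)^{-1}$ has $\nu=1$ and is $a$-smooth for every $a$.
- **Landweber iteration.** With $l$ steps of unit size, take $\lambda=1/l$ and $r_\lambda(\sigma)=(1-\sigma)^l\eta(\sigma^2)$. Since $|1-\sigma|\le e^{-\sigma/3}$ on $[0,\sqrt2]$, each derivative of $u\mapsto r_\lambda(\lambda u)$ is $O(e^{-u/3})$ uniformly in $l$. The filter has infinite qualification and is $a$-smooth for every $a$.
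- **Spectral cut-off.** The filter $g_\lambda(\sigma)=\sigma^{-1}\mathbf 1_{\{\sigma\ge\lambda\}}$ has infinite qualification but is not $a$-smooth for any $a$. Its tapered version $(1-\eta(\sigma/\lambda))/\sigma$ has infinite qualification and is $a$-smooth for every $a$.

## 3. Theoretical Verifications

### 3.1. Approximation rate analysis

As in [13], we separate the fitting error $f^\diamond_{D,\lambda}-f^*$ from the stability error $f_{D,\lambda}-f^\diamond_{D,\lambda}$. Put
$$a_p=d\Big|\frac1p-\frac12\Big|,\qquad \Theta_q(\lambda)=\begin{cases}1,&q<\infty,\\ \log(e/\lambda),&q=\infty.\end{cases}$$

**Theorem 3.1.** *Let $\Lambda$ be any set carrying a positive quadrature rule of degree $s$, and let $g_\lambda$ have qualification $\nu$. Let $1\le p\le q\le\infty$ and*
$$\alpha\gamma>\frac dp,\qquad 0\le\beta\gamma<2\gamma-d+\frac d{\max\{q,2\}},\qquad \rho:=\beta+\frac d\gamma\Big(\frac1p-\frac1q\Big). \tag{3.1}$$
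*Assume $0<\alpha-\rho\ne2\nu$; for $p=q=2$, assume only $\alpha\ge\beta$. If $p\ne2$, assume also that $\phi$ is regular and that $g_\lambda$ is $a$-smooth for some $a>a_p$.*

*There is a constant $C_1$ such that, whenever*
$$C_1s^{-2\gamma}\le\lambda\le1, \tag{3.2}$$
*the fitting error satisfies*
$$\|f^\diamond_{D,\lambda}-f^*\|_{\beta,q}\lesssim\Big(\lambda^{\min\{\frac{\alpha-\rho}2,\nu\}}+s^{-(2-\rho)\gamma}\,\mathbf 1_{\{\alpha>2\}}\Big)\|f^*\|_{\alpha,p}, \tag{3.3}$$
*and, with confidence $1-\delta$, the stability error satisfies*
$$\|f_{D,\lambda}-f^\diamond_{D,\lambda}\|_{\beta,q}\lesssim M\lambda^{-\frac{d+2\gamma\beta}{4\gamma}}\sqrt{\bar w\,\big(\Theta_q(\lambda)+\log(1/\delta)\big)} . \tag{3.4}$$
*Here $\bar w=\sum_iw_i^2$ if $q\le2$ and $\beta\le1$, and $\bar w=\max_iw_i$ otherwise. In both cases $\bar w\lesssim s^{-d}$.*

*The bound (3.4), without $\log(1/\delta)$, also holds in expectation. If $\alpha\ne2$ and $0<\alpha-\rho\ne2\nu$, then $\|f^*\|_{\alpha,p}$ may be replaced by the weaker norm $|f^*|_{\alpha,p}$.*

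For $p=2$, the theorem covers every $2\le q\le\infty$ with no assumption on the kernel or the filter beyond those of [13].

For the lower bounds we use the following setting.

**(Q)** The set $\Lambda$ is quasi-uniform, $s\sim|D|^{1/d}$, $|D|$ is sufficiently large, and the noise is $\mathcal N(0,M^2)$.

Define the worst-case error
$$\mathcal R(\lambda)=\sup_{\|f^*\|_{\alpha,p}\le1}\mathbb E\|f_{D,\lambda}-f^*\|_{\beta,q}.$$
The next theorem determines its order as a function of $\lambda$, for every noise level.

**Theorem 3.2.** *Assume (Q) and the hypotheses of Theorem 3.1, with $p=q$ and $0<\alpha-\beta<2\nu$. There is $c>0$ such that, for all $M\ge0$ and $C_1s^{-2\gamma}\le\lambda\le c$,*
$$\mathcal R(\lambda)\sim M\lambda^{-\frac{d+2\gamma\beta}{4\gamma}}\sqrt{\frac{\Theta_p(\lambda)}{|D|}}+\lambda^{\frac{\alpha-\beta}2}+|D|^{-\frac{(2-\beta)\gamma}d}.$$

Balancing the terms of Theorem 3.1 gives rates that no other method can improve.

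**Corollary 3.3.** *Assume (Q) and the hypotheses of Theorem 3.1 with $\beta=0$. Let either $p=q$ or $2\le p<q=\infty$, and suppose that $t:=\alpha\gamma-d/p+d/q<2\gamma\nu$. Let $0<M\le1$, with $M\sim1$ if $\alpha>2$. Put*
$$M_*^2=\frac{M^2}{|D|}\quad(q<\infty),\qquad M_*^2=\frac{M^2}{|D|}\log\frac{|D|}{M^2}\quad(q=\infty).$$
*If $\lambda\sim\max\{M_*^{4\gamma/(2t+d)},s^{-2\gamma}\}$ satisfies (3.2), then*
$$\mathcal R(\lambda)\sim\inf_{\hat f}\sup_{\|f^*\|_{\alpha,p}\le1}\mathbb E\|\hat f-f^*\|_q\sim M_*^{\frac{2t}{2t+d}}+|D|^{-\frac td},$$
*where the infimum is over all estimators. For $\alpha\ne2$, the same holds on the ball $|f^*|_{\alpha,p}\le1$.*

For fixed noise, the uniform rate is $(\log|D|/|D|)^{t/(2t+d)}$. Here $t=\alpha\gamma$ on Hölder classes and $t=\alpha\gamma-d/2$ on the classes of [13]. The values $d=\gamma=\alpha=2$ give the exponent $3/8$ quoted in the introduction.

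We next show that the extra hypotheses for $p\ne2$ are needed. Let $\mathcal E_p(\lambda)$ be the supremum of $\|f^\diamond_{D,\lambda}-f^*\|_p$ over spherical polynomials with $\|f^*\|_{\alpha,p}\le1$.

**Theorem 3.4.** *Let $p\ne2$, $\alpha>0$ and $N=\lambda^{-1/(2\gamma)}$. In each case below there are constants $c,C>0$ such that the conclusion holds for every positive quadrature rule of degree $s$, provided $C\le N\le cs^{2\gamma/(2\gamma+1)}$.*

*(a) Let $\hat\phi_k$ be proportional to $(1+k)^{-2\gamma}$, and let $0<a<a_p$. Some $a$-smooth filter with infinite qualification has $\mathcal E_p(\lambda)\gtrsim N^{a_p-a}\lambda^{\alpha/2}$.*

*(b) For some kernel satisfying (2.1), Tikhonov regularization has $\mathcal E_p(\lambda)\gtrsim N^{a_p}\lambda^{\alpha/2}$ whenever $N$ is a power of $4$.*

*(c) For the kernel in (a) and $d\ge2$, spectral cut-off has $\mathcal E_\infty(\lambda)\gtrsim N^{(d-1)/2}\lambda^{\alpha/2}$.*

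Thus $a_p$ is the critical smoothness in Theorem 3.1. We do not decide the case $a=a_p$. The loss in (c) cannot be recovered by tuning $\lambda$.

**Corollary 3.5.** *Assume (Q), $M\sim1$, $d\ge2$, $p=q=\infty$, $\beta=0$ and $t=\alpha\gamma\ge d/2$. Use the kernel of Theorem 3.4(a). There is $c>0$ such that spectral cut-off satisfies*
$$\inf_{C_1s^{-2\gamma}\le\lambda\le c}\mathcal R(\lambda)\gtrsim|D|^{-\frac12+\frac d{2(2t+1)}} .$$
*Landweber iteration and the tapered cut-off attain the polynomially smaller rate $(\log|D|/|D|)^{\frac12-\frac d{2(2t+d)}}$.*

### 3.2. Related work

Tikhonov regularization of noisy spherical data was analyzed in [7, 9]. The closest results to ours are those of [13] and of Lin [12].

The main theorem of [13] treats $p=q=2$, $\alpha\ge1$, $0\le\beta\le1$ and bounded noise. Within that range, Theorem 3.1 differs from it in three ways.

First, [13] requires $\lambda\gtrsim h_\Lambda^{2\gamma}\tau_\Lambda^{2d}$, where $\tau_\Lambda$ is the mesh ratio. With $s\sim h_\Lambda^{-1}$, as the algorithm there prescribes, (3.2) requires only $\lambda\gtrsim h_\Lambda^{2\gamma}$.

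Second, for $\alpha>3$ the term $\lambda^{\min\{(1-\beta)/2,\nu\}}s^{-\gamma}$ of [13] is replaced by the smaller $s^{-(2-\beta)\gamma}$. For $2<\alpha\le3$, the statement in [13] has no term in $s$. Theorem 3.2 shows that one is needed, so (3.3) corrects that case. The proof in [13] applies the Cordes inequality there with the exponent $\alpha-1>1$, outside its range. Saturation at twice the native smoothness is also known on Euclidean domains [22].

Third, the factor $|D|^{-1/2}$ of [13] appears here as $\bar w^{1/2}$, as it does in [12, Proposition 3.4]. The two have the same order when $w_i\lesssim|D|^{-1}$. In general the weights must enter, since nodes with very small weights increase $|D|$ and hardly change the estimator.

Lin [12] already allows sub-Gaussian noise and targets outside the native space, and gives a Lepskii rule for choosing $\lambda$. His estimates are in Hilbert norms with $\beta\le1$. We do not study parameter selection here.

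For exact data, $L^p$ estimates are known for approximation by spherical basis functions [14] and for filtered hyperinterpolation [21]. Bounded Lebesgue constants are known for KI with special kernels on quasi-uniform sets [8]. Our splitting of the kernel is in the spirit of [14].

In statistics, uniform errors have been studied for kernel ridge regression [20] and for kernel gradient flow [3]. Hou and Li [10] obtain the exact uniform rate on Hölder classes for ridge regression with a wavelet kernel and random samples in a cube. They also give population counterexamples for kernels that are merely Sobolev-equivalent. Theorem 3.4(b) is a finite-sample spherical counterpart of their observation. Theorem 3.1 differs from these works in treating general filters of finite smoothness, all $p\le q$, and deterministic nodes without separation. The form of the minimax rates goes back to Stone [17], and their dependence on the noise level on cubes is studied in [6].

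Several proof ideas are borrowed. Algebras of matrices with polynomial off-diagonal decay go back to Jaffard [11]. Multiplier theorems for self-adjoint operators with such decay are proved in [2], and Lemma 4.3 is a result of that type. We prove it directly using the numerical range, which was applied to the decay of matrix functions in [1]. The averaging over rotations in Section 4.5 is the classical device of Marcinkiewicz and Berman.

## 4. Proofs

### 4.1. Operator representation for WSF

Let $\mu$ be the probability measure with mass $w_i$ at $x_i$, and write $\ell^p=L^p(\mu)$. Functions on the sphere are restricted to $\Lambda$ without comment. Let $\delta_{x_i}$ be the vector equal to $1/w_i$ at $x_i$ and zero elsewhere. The kernel of an operator $K$ on $\ell^2$ is $K(x,z)=(K\delta_z)(x)$. Define
$$Ty=\sum_iw_iy_i\phi_{x_i},\qquad Ay=(Ty)|_\Lambda,\qquad S=Tg_\lambda(A).$$
Since $A=W^{-1/2}\Psi W^{1/2}$, it is self-adjoint on $\ell^2$ with spectrum in $(0,1]$. Moreover,
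$$f_{D,\lambda}=Sy,\qquad f^\diamond_{D,\lambda}=Sf^*.$$

Put
$$N=\lambda^{-1/(2\gamma)},\qquad\sigma_j=2^{-2\gamma j},\qquad\vartheta_j=\max\{1,2^j/s\}^d.$$
Let $J$ and $J_s$ be the largest integers with $2^J\le N$ and $2^{J_s}\le s/8$. We take $C_1$ large enough that $J+2\le J_s$.

We use two standard facts. The first is localization [5, Section 2.6]. For each $K>0$ there is $m$ such that, if $G$ is constant on $[0,1/2]$ and vanishes on $[2,\infty)$, then
$$\Big|\sum_kG(k/n)Z_k(x\cdot z)\Big|\lesssim\|G\|_{C^m}\,n^d(1+n\theta(x,z))^{-K}\qquad(n\ge1). \tag{4.1}$$
For $n=1$ the constancy assumption is unnecessary. It follows that $V_j$ and $\Delta_j$ are uniformly bounded on every $L^p$. It also gives Nikolskii's inequality $\|P\|_q\le C_dn^{d/p-d/q}\|P\|_p$ for $P\in\Pi_n$.

The second fact is that a positive rule of degree $s$ gives mass $O(u^d)$ to every cap of radius $u\ge1/s$ [16]. Hence $\sum_iw_i^2\le\max_iw_i\lesssim s^{-d}$. Summing over dyadic annuli gives
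$$\int(1+n\theta(x,z))^{-K}d\mu(z)\lesssim\min\{n,s\}^{-d}\qquad(n>0,\ K>d). \tag{4.2}$$
Schur's test for the kernel of $V_{j+1}$ now yields, with $1/p+1/p'=1$,
$$\|P\|_{\ell^p}\lesssim\vartheta_j^{1/p}\|P\|_p\quad(P\in\Pi_{2^{j+1}}),\qquad \|V_{j+1}(y\mu)\|_p\lesssim\vartheta_j^{1/p'}\|y\|_{\ell^p}. \tag{4.3}$$

For the rest of this subsection, suppose that $p=2$ or that $\phi$ is regular. Parseval's identity in the first case, and (4.1) in the second, give for every real $u$
$$\|L^u\Delta_jf\|_p\sim\sigma_j^u\|\Delta_jf\|_p,\qquad \|\Delta_jf\|_{\beta,q}\lesssim\sigma_j^{-\rho/2}\|\Delta_jf\|_p . \tag{4.4}$$
The second bound also uses Nikolskii's inequality. In particular, $|f|_{\alpha,p}\lesssim\|f\|_{\alpha,p}$. Since $\Delta_jTy=L\Delta_jV_{j+1}(y\mu)$, we have
$$\|\Delta_jTy\|_p\lesssim\sigma_j\vartheta_j^{1/p'}\|y\|_{\ell^p}. \tag{4.5}$$

Split $T=T_0+T_1$ with $T_0=V_{J_s}T$, and let $A=A_0+E$ be the corresponding splitting on $\Lambda$. By exactness of the rule, the kernels $Z_k$ with $k\le2^{J_s+1}$ define mutually orthogonal projections on $\ell^2$. The operator $A_0$ equals $\eta(2^{-J_s}k)\hat\phi_k$ on the range of the $k$th projection and vanishes on the orthogonal complement of these ranges. Exactness also gives
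$$T_0Q=LQ,\qquad AQ=LQ+EQ\qquad(Q\in\Pi_{2^{J_s}}). \tag{4.6}$$

**Lemma 4.1.** *Suppose that $p=2$ or that $\phi$ is regular, and let $\beta,q,\rho$ be as in (3.1). For $\lambda\le\sigma\le2$,*
$$\|Ey\|_{\ell^p}\lesssim s^{-2\gamma}\|y\|_{\ell^p},\qquad\|T_1y\|_{\beta,q}\lesssim s^{-(2-\rho)\gamma}\|y\|_{\ell^p}, \tag{4.7}$$
$$\|Ty\|_{\beta,q}\lesssim\sigma^{-\rho/2}\big(\|Ay\|_{\ell^p}+\sigma\|y\|_{\ell^p}\big). \tag{4.8}$$

*Proof.* Condition (3.1) implies $\rho\gamma+d/p'<2\gamma$. By (4.3)–(4.5), the two operator norms in (4.7) are bounded by multiples of
$$\sum_{j>J_s}\sigma_j\vartheta_j\qquad\text{and}\qquad\sum_{j>J_s}\sigma_j^{1-\rho/2}\vartheta_j^{1/p'}.$$
Both series converge geometrically, which proves (4.7).

For $P=T_0y$, exactness gives $P=V_{J_s+1}(P\mu)$. Hence $\|T_0y\|_p\lesssim\|A_0y\|_{\ell^p}$ by (4.3). Together with (4.7) for $\beta=0$ and $q=p$, this gives
$$\|Ty\|_p\lesssim\|Ay\|_{\ell^p}+\sigma\|y\|_{\ell^p},$$
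which is (4.8) for $\rho=0$.

If $\rho>0$, choose $0\le i\le J$ with $\sigma_i\sim\sigma$. By (4.4), the pieces $\Delta_jTy$ with $j\le i$ contribute $O(\sigma^{-\rho/2}\|Ty\|_p)$. By (4.5) and $\vartheta_j\le2^{(j-i)d}$, those with $j>i$ contribute $O(\sigma^{1-\rho/2}\|y\|_{\ell^p})$. ∎

### 4.2. Functions of the weighted kernel matrix

The next two lemmas replace the spectral theorem when $p\ne2$.

**Lemma 4.2.** *Let $\phi$ be regular, let $C_1$ be sufficiently large, and let $\lambda\le\sigma\le2$. Choose $n=2^i\sim\sigma^{-1/(2\gamma)}$ with $0\le i\le J$. Then $B=A(A+\sigma)^{-1}$ satisfies*
$$|B(x,z)|\lesssim H(x,z):=n^d(1+n\theta(x,z))^{-d-2\gamma}.$$

*Proof.* The operator $B_0=A_0(A_0+\sigma)^{-1}$ has kernel $\sum_kG(k)Z_k$, where
$$G(u)=\frac{\eta(2^{-J_s}u)\hat\phi(u)}{\eta(2^{-J_s}u)\hat\phi(u)+\sigma}.$$
Decompose
$$G=\eta(\cdot/n)-\sum_{j\le i}\eta_j\,(1-G)+\sum_{j>i}\eta_j\,G .$$
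For $j\le i$ we have $1-G=\sigma/(\hat\phi+\sigma)$ on the support of $\eta_j$. By regularity, the $j$th term, rescaled by $2^j$, has $C^m$ norm $O(2^{-2\gamma|j-i|})$ in both sums. Thus (4.1), with $K>d+2\gamma$, gives
$$|B_0|\lesssim\sum_{j\ge0}2^{-2\gamma|j-i|}2^{jd}(1+2^j\theta)^{-K}\lesssim H,$$
$$\sigma^{-1}|E|\lesssim n^{2\gamma}\sum_{j>J_s}2^{j(d-2\gamma)}(1+2^j\theta)^{-K}\lesssim(n/s)^{2\gamma-d}H.$$

One of $\theta(x,x')$ and $\theta(x',z)$ is at least $\theta(x,z)/2$. So (4.2) implies
$$\int H(x,x')H(x',z)\,d\mu(x')\lesssim H(x,z).$$
Hence $X=\sigma^{-1}E(I-B_0)$ satisfies $|X^m|\le\big(C(n/s)^{2\gamma-d}\big)^mH$ for $m\ge1$. For large $C_1$, the factor in parentheses is at most $1/2$. Since $A+\sigma=(I+X)(A_0+\sigma)$,
$$B=B_0-(I-B_0)\sum_{m\ge1}(-X)^m .$$
The claim follows. ∎

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2, let $1\le p\le\infty$ and $a>a_p$. Then*
$$\|F(A/\sigma)\|_{\ell^p\to\ell^p}\lesssim\begin{cases}\|F\|_{C^a},&\operatorname{supp}F\subset[1/4,4],\\ \|F\|_{C^{a+1}[0,\infty)},&\operatorname{supp}F\subset[0,4].\end{cases}$$

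*Proof.* Let $P$ be an algebraic polynomial of degree at most $m$, $m\ge1$, with $|P|\le1$ on $[-2,2]$. Fix $z\in\Lambda$ and put $v(x)=(1+n\theta(x,z)/m)^d$. The triangle inequality and convexity give
$$\Big|\frac{v(x)}{v(x')}-1\Big|\le\Big(1+\frac{n\theta(x,x')}m\Big)^d-1\le\frac{(1+n\theta(x,x'))^d}m .$$
Since $2\gamma>d$, Lemma 4.2, (4.2) and Schur's test yield $\|vBv^{-1}-B\|_{\ell^2\to\ell^2}\le C/m$. The numerical range of $vBv^{-1}$ therefore lies within distance $C/m$ of $[0,1]$.

On that set $|P|\lesssim1$. This follows from Bernstein's bound $|P(2u)|\le|u+\sqrt{u^2-1}|^m$ for complex $u$, with the branch of modulus at least one, because $[0,1]$ lies in the interior of $[-2,2]$.

The Crouzeix–Palencia theorem [4] states that, for any matrix $X$, the norm $\|P(X)\|$ is at most $1+\sqrt2$ times the maximum of $|P|$ on the numerical range of $X$. Consequently $\|vP(B)v^{-1}\|_{\ell^2\to\ell^2}\lesssim1$. By Cauchy–Schwarz, Lemma 4.2 and (4.2),
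$$\|P(B)B\delta_z\|_{\ell^1}\lesssim\|v^{-1}\|_{\ell^2}\|vB\delta_z\|_{\ell^2}\lesssim(m/n)^{d/2}n^{d/2}=m^{d/2}.$$
Thus $P(B)B$ has norm $O(m^{d/2})$ on $\ell^1$, and by symmetry on $\ell^\infty$. Its norm on $\ell^2$ is at most one. Interpolation gives
$$\|P(B)B\|_{\ell^p\to\ell^p}\lesssim m^{a_p}. \tag{4.9}$$

Now write $F(A/\sigma)=F(0)I+G(B)B$, where
$$G(u)=\frac{F(u/(1-u))-F(0)}u .$$
Note that $G(u)=-F(0)/u$ on $[4/5,1]$. In each case of the lemma, $\|G\|_{C^a[0,1]}$ is bounded by a multiple of the stated norm of $F$. Extend $G$ to $[-2,2]$ with comparable norm. By Jackson's theorem, $G=\sum_{k\ge0}P_k$ with $\deg P_k\le2^k$ and $\max_{[-2,2]}|P_k|\lesssim2^{-ka}\|G\|_{C^a}$. Apply (4.9) to each term and sum, using $a>a_p$. ∎

### 4.3. Proof of Theorem 3.1

We write $g=g_\lambda$ and $r=r_\lambda$.

**Step 1: Spectral bands.** Let $\lambda_i=2^i\lambda$ for $0\le i\le i_*$, where $1\le\lambda_{i_*}<2$. Put $\chi_i(u)=\eta_i(u/\lambda)$ and
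$$\tilde\chi_0(u)=\eta\Big(\frac u{2\lambda}\Big),\qquad\tilde\chi_i(u)=\eta\Big(\frac u{2\lambda_i}\Big)-\eta\Big(\frac{4u}{\lambda_i}\Big)\quad(i\ge1).$$
Then $\sum_i\chi_i=1$ on $[0,1]$ and $\tilde\chi_i\chi_i=\chi_i$. As operators on $\ell^p$,
$$\|(r\chi_i)(A)\|\lesssim2^{-i\nu},\qquad\|(g\chi_i)(A)\|\lesssim\lambda_i^{-1},\qquad\|A^k\tilde\chi_i(A)\|\lesssim\lambda_i^k . \tag{4.10}$$
Here $k$ is any fixed integer, nonnegative if $i=0$. For $p=2$ this is the spectral theorem. For $p\ne2$ it is Lemma 4.3 with $\sigma=\lambda_i$, using $g(u)=(1-r(u))/u$ for $i\ge1$ and $r(u)=1-ug(u)$ for $i=0$.

Summing over $i$ gives $\|Ag(A)\|+\lambda\|g(A)\|\lesssim1$. By (4.8),
$$\|Sy\|_{\beta,q}\lesssim\lambda^{-\rho/2}\|y\|_{\ell^p}. \tag{4.11}$$

**Step 2: Reduction to a polynomial.** Normalize $\|f^*\|_{\alpha,p}=1$ and put $c_j=\sigma_j^{-\alpha/2}\|\Delta_jf^*\|_p$. Then $c_j\lesssim1$. This is all we use about $f^*$ unless $\alpha=2$ or $\alpha-\rho\in\{0,2\nu\}$, which accounts for the last assertion of the theorem.

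Let $P=V_Jf^*$. By (4.3), (4.4) and $\alpha\gamma>d/p$,
$$\|f^*-P\|_{\ell^p}\lesssim\sum_{j>J}\vartheta_j^{1/p}\sigma_j^{\alpha/2}\lesssim\lambda^{\alpha/2},\qquad\|f^*-P\|_{\beta,q}\lesssim\lambda^{(\alpha-\rho)/2}. \tag{4.12}$$
For $p=q=2$ and $\alpha=\beta$, the second bound follows from Parseval's identity. By (4.11), the part $f^*-P$ contributes $O(\lambda^{(\alpha-\rho)/2})$ to the fitting error. The condition $\alpha\gamma>d/p$ is not used again.

Put $Q=L^{-1}P$. Then $\|Q\|_p\lesssim\lambda^{\min\{\alpha/2-1,0\}}$. This follows from (4.4) if $\alpha\ne2$, and from the boundedness of $V_J$ if $\alpha=2$. By (3.2), the quantity
$$U:=s^{-(2-\rho)\gamma}\|Q\|_p$$
is $O(\lambda^{(\alpha-\rho)/2})$ for $\alpha\le2$ and $O(s^{-(2-\rho)\gamma})$ for $\alpha>2$. So $U$ is bounded by the right side of (3.3).

By (4.6), $P=TQ-T_1Q$ on the sphere and $P=AQ-EQ$ on $\Lambda$. Therefore
$$P-SP=Tr(A)Q-T_1Q+SEQ .$$
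The last two terms have norm $O(U)$ by (4.3), (4.7), (4.11) and (3.2). It remains to bound $Tr(A)Q$.

**Step 3: Comparison of the bands of $A$ and $L$.** Write $Q=\sum_{j\le J+1}Q_j$ with $Q_j=\Delta_jQ$. Fix an integer $K\ge1+|\alpha/2-1|$. Iterating (4.6) gives two identities on $\Lambda$:
$$Q_j=A^KL^{-K}Q_j-\sum_{k=1}^KA^{k-1}EL^{-k}Q_j,$$
$$Q_j=A^{-K}L^KQ_j+\sum_{k=1}^KA^{-k}EL^{k-1}Q_j .$$
Use the first if $\lambda_i\le\sigma_j$ or $i=0$; in both cases $\lambda_i\lesssim\sigma_j$. Use the second otherwise. Put $\tau_{ij}=\min\{\lambda_i/\sigma_j,\sigma_j/\lambda_i\}$. Then (4.3), (4.4), (4.7) and (4.10) give
$$\|\tilde\chi_i(A)Q_j\|_{\ell^p}\lesssim\Big(\tau_{ij}^K+\frac{s^{-2\gamma}}{\max\{\lambda_i,\sigma_j\}}\Big)\|Q_j\|_p .$$
In the first term use $\|Q_j\|_p\lesssim\sigma_j^{\alpha/2-1}c_j$. In the second use $\|Q_j\|_p\lesssim\|Q\|_p$. Only $O(1+i)$ indices $j\le J+1$ have $\sigma_j<\lambda_i$. Summing over $j$, we obtain
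$$\|\tilde\chi_i(A)Q\|_{\ell^p}\lesssim\lambda_i^{\alpha/2-1}\tilde c_i+(1+i)\,\frac{s^{-2\gamma}}{\lambda_i}\|Q\|_p,\qquad\tilde c_i:=\sum_j\tau_{ij}c_j . \tag{4.13}$$
The matrix $(\tau_{ij})$ has bounded row and column sums. In particular, $\tilde c_i\lesssim1$.

**Step 4: Summation.** Put $u_i=(r\chi_i)(A)Q$ and $t_i=\lambda_i^{1-\rho/2}\|u_i\|_{\ell^p}$. By (4.10), (4.13) and $\lambda_i^{-\rho/2}\lesssim s^{\rho\gamma}$,
$$t_i\lesssim\lambda^\nu\lambda_i^{\frac{\alpha-\rho}2-\nu}\tilde c_i+(1+i)2^{-i\nu}U . \tag{4.14}$$
Since $u_i=\tilde\chi_i(A)u_i$, we have $\|Au_i\|_{\ell^p}\lesssim\lambda_i\|u_i\|_{\ell^p}$. Thus (4.8) with $\sigma=\lambda_i$ gives $\|Tu_i\|_{\beta,q}\lesssim t_i$. If $\alpha-\rho\ne2\nu$, summing a geometric series yields
$$\|Tr(A)Q\|_{\beta,q}\lesssim\lambda^{\min\{\frac{\alpha-\rho}2,\nu\}}+U. \tag{4.15}$$

Now let $p=q=2$, with no restriction on $\alpha-\beta-2\nu$. The spectral description of $A_0$ gives $\|T_0y\|_{\beta,2}\le\|A_0^{1-\beta/2}y\|_{\ell^2}$. By (4.7), $A_0^2\le C(A+\lambda)^2$. The map $X\mapsto X^{1-\beta/2}$ is operator monotone, since $0<1-\beta/2\le1$. Together with the bound for $T_1$, this gives
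$$\|Ty\|_{\beta,2}\lesssim\|(A+\lambda)^{1-\beta/2}y\|_{\ell^2}.$$
At each point at most two of the $\chi_i$ are nonzero. Hence $\|Tr(A)Q\|_{\beta,2}^2\lesssim\sum_it_i^2$. By Schur's test and Parseval's identity, $\sum_i\tilde c_i^2\lesssim\sum_jc_j^2\lesssim1$. So (4.14) again implies (4.15). This proves (3.3).

**Step 5: The stability error.** We may assume $q\ge2$. Only the case $p=2$ of the preceding estimates is needed here.

Let $K_j=L^{-\beta/2}\Delta_jS$, and put $\kappa_j(x)=\|K_j(x,\cdot)\|_{\ell^2}$. Then $\|\kappa_j\|_\infty$ is the norm of $K_j:\ell^2\to L^\infty$, and $\|\kappa_j\|_2$ is the Hilbert–Schmidt norm of $K_j:\ell^2\to L^2$.

For $j\le J$, (4.11) and Nikolskii's inequality give $\|\kappa_j\|_\infty\lesssim2^{j(\beta\gamma+d/2)}$. For $j>J$, use $\|g(A)\|\lesssim\lambda^{-1}$ to get
$$\|\kappa_j\|_2\lesssim2^{j(\beta\gamma+d/2)}\frac{\sigma_j}\lambda,\qquad\|\kappa_j\|_\infty\lesssim2^{j(\beta\gamma+d/2)}\frac{\sigma_j}\lambda\,2^{(j-J)d/2}.$$
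The first bound holds because $L^{-\beta/2}\Delta_jT$ has squared Hilbert–Schmidt norm $\sum_k\eta_j(k)^2\hat\phi_k^{2-\beta}Z_k(1)$. The second follows from (4.5) and Nikolskii's inequality. By Hölder's inequality, uniformly for $2\le u\le\infty$,
$$\|\kappa_j\|_u\lesssim N^{\beta\gamma+d/2}\times\begin{cases}2^{(j-J)(\beta\gamma+d/2)},&j\le J,\\ 2^{(j-J)(\beta\gamma+d-d/u-2\gamma)},&j>J.\end{cases} \tag{4.16}$$

For $m\ge2$, the sub-Gaussian assumption gives
$$(\mathbb E|K_j\varepsilon(x)|^m)^{1/m}\lesssim M\sqrt{m\max_iw_i}\;\kappa_j(x).$$
If $q<\infty$, take $m\ge q$ and use Minkowski's inequality with (4.16) for $u=q$. If $q=\infty$, take $m\ge2+\log N$ and use $\|K_j\varepsilon\|_\infty\lesssim2^{jd/m}\|K_j\varepsilon\|_m$ with (4.16) for $u=m$; here $N^{d/m}\lesssim1$. In both cases the series over $j$ converges by (3.1), and
$$(\mathbb E\|S\varepsilon\|_{\beta,q}^m)^{1/m}\lesssim M\sqrt{m\max_iw_i}\;N^{\beta\gamma+d/2}, \tag{4.17}$$
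with a constant independent of $m$.

It remains to replace $\max_iw_i$ by $\sum_iw_i^2$ when $q=2$ and $\beta\le1$. Put $[f]^2=\|f\|_{\ell^2}^2+\lambda\|f\|_{1,2}^2$. Exactness and (4.12) with $\alpha=1$ give $\|V_Jf\|_2=\|V_Jf\|_{\ell^2}\lesssim[f]$. Splitting $f$ into $V_Jf$ and $f-V_Jf$, we obtain
$$\|f\|_{\beta,2}\lesssim N^{\beta\gamma}[f],\qquad\|f\|_\infty\lesssim N^{d/2}[f].$$
Also $[Ty]^2=\langle A(A+\lambda)y,y\rangle_{\ell^2}$. For $f=T(A+\lambda)^{-1}\delta_z$ this gives $[f]^2=f(z)\lesssim N^{d/2}[f]$. Since $|g(\sigma)|\le b/(\sigma+\lambda)$, we get $[S\delta_z]\le b[f]\lesssim N^{d/2}$. Minkowski's inequality, applied to $S\varepsilon=\sum_iw_i\varepsilon_iS\delta_{x_i}$, now gives
$$(\mathbb E\|S\varepsilon\|_{\beta,2}^m)^{1/m}\lesssim M\sqrt m\Big(\sum_iw_i^2\|S\delta_{x_i}\|_{\beta,2}^2\Big)^{1/2}\lesssim M\sqrt{m\bar w}\;N^{\beta\gamma+d/2}.$$

The least permitted $m$ is of order $\Theta_q(\lambda)$ and gives the bound in expectation. Adding $\log(1/\delta)$ to it and applying Markov's inequality gives (3.4). ∎

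### 4.4. Proofs of Theorem 3.2 and Corollary 3.3

We first record an estimate for bump functions. Given disjoint caps of radius $1/n$ with centers $z_l$, put $\psi_l(x)=\eta(8n^2|x-z_l|^2)$. Each $\psi_l$ is supported in its cap, and $\|\psi_l\|_p\sim n^{-d/p}$.

Let $\psi$ be any linear combination of these functions, and let $\mathcal D$ be the Laplace–Beltrami operator. Disjointness gives $\|\mathcal D^K\psi\|_p\lesssim n^{2K}\|\psi\|_p$. By (4.1), $\|\Delta_j\psi\|_p\lesssim\min\{1,(n2^{-j})^{2K}\}\|\psi\|_p$. If $p=2$ or $\phi$ is regular, (4.4) therefore gives, for every $u>0$,
$$\|\psi\|_{u,p}\lesssim n^{u\gamma}\|\psi\|_p . \tag{4.18}$$
For a suitable $n\sim|D|^{1/d}$ there are $2|D|$ disjoint caps of radius $1/n$. At least $|D|$ of them contain no node, and we call these the empty caps.

*Proof of Theorem 3.2.* The upper bound is Theorem 3.1. Taking $f^*=0$ shows that $\mathcal R(\lambda)\ge\mathbb E\|S\varepsilon\|_{\beta,p}$. By Jensen's inequality, $\mathcal R(\lambda)$ also dominates the fitting error of every target in the unit ball. We bound the three terms from below separately.

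*The noise term.* Let $j=J-j_0$ and $P\in\Pi_{2^{j+1}}$, where $j_0\ge1$. Then $V_JP=P$. So Steps 2–4 apply to $P$ with $p=q=2$, $\beta=0$ and smoothness index $\alpha'=\min\{1,\nu\}$. They give
$$\|P-SP\|_2\lesssim(\lambda/\sigma_j)^{\alpha'/2}\|P\|_2.$$
Fix $j_0$ so large that $\langle SP,P\rangle\ge\|P\|_2^2/2$ for all such $P$.

Write $\langle Sy,P\rangle=\sum_ib_iy_i$. Under (Q), the normalized counting measure on $\Lambda$ satisfies the same cap estimate as $\mu$. The proof of (4.3) thus gives $\sum_iP(x_i)^2\lesssim|D|\,\|P\|_2^2$. Since $\sum_ib_iP(x_i)\ge\|P\|_2^2/2$, Cauchy–Schwarz yields
$$\operatorname{Var}\langle S\varepsilon,P\rangle=M^2\sum_ib_i^2\gtrsim M^2|D|^{-1}\|P\|_2^2 .$$

Let $\xi$ be the centered Gaussian field with covariance $\sum_k\eta_j(k)^2Z_k$. The last inequality shows that $\Delta_jS\varepsilon$ has the law of $c'M|D|^{-1/2}\xi$ plus an independent centered Gaussian field, for some constant $c'>0$. By (4.4) and Jensen's inequality,
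$$\mathbb E\|S\varepsilon\|_{\beta,p}\gtrsim N^{\beta\gamma}M|D|^{-1/2}\,\mathbb E\|\xi\|_p .$$
The variance of $\xi(x)$ is constant and of order $N^d$, so $\mathbb E\|\xi\|_p\ge\mathbb E\|\xi\|_1\gtrsim N^{d/2}$. By (4.1), there are $\gtrsim N^d$ points at which the values of $\xi$ have pairwise correlations at most $1/2$. For large $N$, Sudakov's inequality gives $\mathbb E\|\xi\|_\infty\gtrsim N^{d/2}\sqrt{\log N}$. This proves the first lower bound. Smoothness of the filter was not used.

*The term in $\lambda$.* Let $j=J+j_1$ and $0\ne f\in\mathbb H_{2^j}$, so that $\Delta_jf=f$. By (4.3), (4.5) and Step 1,
$$\|\Delta_jSf\|_p\lesssim\sigma_j\vartheta_j\lambda^{-1}\|f\|_p\lesssim2^{-j_1(2\gamma-d)}\|f\|_p .$$
Fix $j_1$ so large that $\|\Delta_jSf\|_p\le\|f\|_p/2$. Then (4.4) gives
$$\|f-Sf\|_{\beta,p}\gtrsim\lambda^{-\beta/2}\|f\|_p\sim\lambda^{(\alpha-\beta)/2}\|f\|_{\alpha,p}.$$

*The discretization term.* Let $\psi$ be the sum of the bumps in the empty caps. Then $\int\psi\,d\omega\gtrsim1$ and $0\le\psi\le1$. Every $f=\sum_ia_i\phi_{x_i}$ satisfies $\langle f,L^{-1}\psi\rangle=\sum_ia_i\psi(x_i)=0$. By Hölder's inequality and (4.18),
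$$1\lesssim\langle1-f,L^{-1}\psi\rangle\le\|1-f\|_{\beta,p}\|\psi\|_{2-\beta,p'}\lesssim|D|^{(2-\beta)\gamma/d}\|1-f\|_{\beta,p}.$$
Thus a constant target already gives the third lower bound. ∎

*Proof of Corollary 3.3.* Insert the stated $\lambda$ into Theorem 3.1. We have $\bar w\lesssim|D|^{-1}$ and $\log(e/\lambda)\lesssim\log(|D|/M^2)$. Hence the stability error and the first fitting term are bounded by a multiple of
$$M_*N^{d/2}+N^{-t}\lesssim M_*^{2t/(2t+d)}+|D|^{-t/d}.$$
If $\alpha>2$, then $M\sim1$. The conditions on $p,q$ give $\rho\gamma\le d/2$, so the remaining term satisfies $s^{-(2-\rho)\gamma}\lesssim|D|^{-1/2}\lesssim M_*^{2t/(2t+d)}$.

For the lower bound, take one bump $\psi_l$ in an empty cap. By (4.18), the targets $\pm cn^{d/p-\alpha\gamma}\psi_l$ lie in the unit ball for small $c$. They give identically distributed data, and their $L^q$ distance is of order $|D|^{-t/d}$. This proves one part of the bound.

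Next take $n\sim M_*^{-2/(2t+d)}$. We may assume $n\le|D|^{1/d}$, since otherwise the preceding bound suffices. Choose $m\sim n^d$ disjoint caps of radius $1/n$. Each contains $O(|D|n^{-d})$ nodes.

If $q=\infty$, consider the $m$ targets $cn^{-t}\psi_l$. Their data laws have Kullback–Leibler divergence from that of the zero target at most
$$Cc^2n^{-2t-d}|D|/M^2\lesssim c^2\log m.$$
If $p=q<\infty$, consider the targets $cn^{-t}\sum_le_l\psi_l$, with $(e_l)$ in a Varshamov–Gilbert subset of $\{0,1\}^m$. This subset has at least $2^{m/8}$ elements, at Hamming distance at least $m/8$ from one another. The divergences are now $O(c^2m)$.

In both cases the targets lie in the unit ball and are separated by a multiple of $n^{-t}$ in $L^q$. For small $c$, the divergences are a small fraction of the logarithm of the number of targets. Fano's inequality [19, Chapter 2] gives the lower bound $n^{-t}\sim M_*^{2t/(2t+d)}$.

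The assertion about Besov balls follows from the last part of Theorem 3.1 and from $|f|_{\alpha,p}\lesssim\|f\|_{\alpha,p}$. ∎

### 4.5. Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Put $\zeta=N^{2\gamma+1}s^{-2\gamma}$. The constant $c$ in the theorem makes $\zeta$ as small as we need.

Let $\bar S$ be the average of $O^{-1}SO$ over the orthogonal group, acting on polynomials. By Schur's lemma, $\bar S$ multiplies $\mathbb H_k$ by a number $m_k$. For $k\le2^{J_s}$, this number is the average of
$$\langle SY,Y\rangle=\hat\phi_k\langle g(A)Y,Y\rangle_{\ell^2}$$
over an orthonormal basis of $\mathbb H_k$. By (4.6) and (4.7) with $p=2$, we have $\|(A-\hat\phi_k)Y\|_{\ell^2}\lesssim s^{-2\gamma}$. Suppose that $|g(u)-g(\hat\phi_k)|\le\Gamma|u-\hat\phi_k|$ for all $u\ge0$. The spectral theorem then gives
$$|m_k-\hat\phi_kg(\hat\phi_k)|\lesssim\hat\phi_k\Gamma s^{-2\gamma}. \tag{4.19}$$
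Rotation invariance of the norms gives, for all polynomials $P$,
$$\|P-\bar SP\|_p\le\mathcal E_p(\lambda)\|P\|_{\alpha,p}. \tag{4.20}$$

Let $2^j\sim N$. By (4.20), the self-adjoint operator $(I-\bar S)L^{\alpha/2}\Delta_j$ has norm $O(\mathcal E_p(\lambda))$ on $L^p$, and hence on $L^{p'}$. Apply it to the kernel of $V_{j+1}$, whose norm in $L^{\min\{p,p'\}}$ is $O(N^{d/2-a_p})$. We obtain
$$\mathcal E_p(\lambda)\gtrsim N^{a_p-d/2}\Big\|\sum_k\eta_j(k)\hat\phi_k^{\alpha/2}(1-m_k)Z_k\Big\|_1 . \tag{4.21}$$

We need two bounds for sums over the block $2^{j-1}<k<2^{j+1}$. First, comparison with the $L^2$ norm gives
$$\Big\|\sum_k\eta_j(k)u_kZ_k\Big\|_1\lesssim N^{d/2}\max_k|u_k|. \tag{4.22}$$
Second, for any real $u_k,v_k$ there are signs $\epsilon_k$ such that
$$\Big\|\sum_k\eta_j(k)(u_k+\epsilon_kv_k)Z_k\Big\|_1\gtrsim N^{d/2}\min_k|v_k|. \tag{4.23}$$
To see this, choose the signs independently at random. By symmetry and the inequalities of Khintchine and Minkowski, the expected norm is at least a multiple of $(\sum_k\eta_j(k)^2v_k^2\|Z_k\|_1^2)^{1/2}$. Now use $\|Z_k\|_1\sim k^{(d-1)/2}$ [18, Theorem 7.34].

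*(a)* Choose $2^j\sim N$ such that $\hat\phi_k\ge4\lambda$ on the block. Consecutive coefficients there differ by an amount of order $\lambda/N$. Let $g=g^0+g^1$, where $g^0$ is the tapered cut-off and
$$g^1(u)=\frac{N^{-a}}u\sum_{2^{j-1}<k<2^{j+1}}\epsilon_k\,\eta\Big(\frac{C'N|u-\hat\phi_k|}\lambda\Big).$$
For a large constant $C'$, the summands have disjoint supports contained in $[3\lambda,C''\lambda]$. After rescaling by $\lambda$, the bumps of $ug^1(u)$ have height $N^{-a}$ and width of order $N^{-1}$. Thus $g$ is $a$-smooth with infinite qualification.

Write $m_k=m_k^0+m_k^1$ accordingly. By (4.19) with $\Gamma\lesssim N^{1-a}\lambda^{-2}$,
$$m_k^1=N^{-a}(\epsilon_k+O(\zeta)).$$
The terms $1-m_k^0$ contribute $O(\lambda^{\alpha/2})$ to the norm in (4.21). This follows from (4.1), (4.3) and (4.11) for $g^0$ with $p=q=1$ and $\beta=0$. Choose the signs by (4.23) with $u_k=0$ and $v_k=\hat\phi_k^{\alpha/2}$; they do not depend on the quadrature rule. By (4.22), the norm in (4.21) is at least
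$$\lambda^{\alpha/2}\big((c'-C\zeta)N^{d/2-a}-C\big).$$
Since $a<a_p\le d/2$, this proves (a).

*(b)* For $k\ge1$ put $\hat\phi_k=c_0(2+\epsilon_k)(1+k)^{-2\gamma}$, with $c_0$ small, and choose $\hat\phi_0$ so that $\phi(1)=1$. Let $N=2^j$ with $j$ even, and set $F(u)=u^{\alpha/2}\lambda/(u+\lambda)$.

For small $c_0$, we have $F'(u)\gtrsim u^{\alpha/2-1}$ throughout the range of the possible coefficients on the block. Hence $F(\hat\phi_k)=u_k+\epsilon_kv_k$, where $u_k,v_k$ do not depend on the signs and $v_k\gtrsim\lambda^{\alpha/2}$. The blocks with even $j$ are disjoint, so (4.23) can be arranged on all of them for a single kernel.

By (4.19) with $\Gamma=\lambda^{-2}$,
$$\hat\phi_k^{\alpha/2}(1-m_k)=F(\hat\phi_k)+O(\zeta\lambda^{\alpha/2}).$$
Now (4.21)–(4.23) prove (b).

*(c)* Let $\hat\phi_{k_0}$ be a coefficient nearest to $\lambda$, so that $k_0\sim N$. If $0<|k-k_0|\le4d$, then $|\hat\phi_k-\lambda|\gtrsim\lambda/N$. For these $k$, (4.19) applies with $\Gamma\lesssim N\lambda^{-2}$ and gives
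$$m_k=\mathbf 1_{\{k<k_0\}}+O(\zeta).$$
Put $R_k=Z_k/Z_k(1)$, fix a point $z$, and define
$$P(x)=(1-u^2)^dR_{k_0+1-2d}(u),\qquad u=x\cdot z.$$
The recurrence $(2k+d-1)uR_k=(k+d-1)R_{k+1}+kR_{k-1}$ shows that
$$P=\sum_{l=0}^{2d}b_lR_{k_0+1-2l},\qquad\sum_l|b_l|\le2^d,\qquad|b_0|\ge4^{-d}.$$
The degree $k_0$ does not occur. Hence $|(P-\bar SP)(z)|\ge4^{-d}-C\zeta\gtrsim1$.

On the other hand, $|R_k(\cos\theta)|\lesssim(k\sin\theta)^{-(d-1)/2}$ [18, Theorem 7.32.2]. This gives $\|P\|_\infty\lesssim N^{-(d-1)/2}$. By (4.4), $\|P\|_{\alpha,\infty}\lesssim\lambda^{-\alpha/2}N^{-(d-1)/2}$. The claim follows from (4.20). ∎

*Proof of Corollary 3.5.* Put $N_*=|D|^{1/(2t+1)}$. The noise lower bound in the proof of Theorem 3.2 holds for every filter. If $N\ge N_*$, it gives $\mathcal R(\lambda)\gtrsim N_*^{d/2}|D|^{-1/2}$.

If $N<N_*$, then $N\lesssim s^{d/(d+1)}$, because $2t\ge d$. Since $d/(d+1)<2\gamma/(2\gamma+1)$, Theorem 3.4(c) applies for large $|D|$. It gives $\mathcal R(\lambda)\gtrsim N_*^{(d-1)/2-t}$.

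Both lower bounds equal $|D|^{-1/2+d/(2(2t+1))}$. The assertion about the two smooth filters is Corollary 3.3. ∎
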